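# GLOBAL LIMITS OF RECIPROCAL LEARNING NETWORKS WITH SMALL TIME LAG, AND THE MEMORY CAPACITY OF AN ARBITRARY ANATOMY

Claude

*Autonomous unpublished manuscript*

(1) *Introduction.*—This note studies how the wiring of a Hebbian network decides what the network can remember. Grossberg [1] showed that a network in which each cell is joined to every cell, itself included, learns any spatial pattern and retains it. That machine spends $n^2$ synapses on $n$ numbers. We keep his equations and his assumptions on the rates, but allow any strongly connected wiring diagram, or *anatomy*. Informally, the results are these:

(a) *Every reciprocal machine settles:* Let the anatomy be symmetric, and let the time lag lie below a bound that is independent of the size and wiring of the network. After the inputs stop, the pattern of activity converges, as do the normalized synapses of every surviving cell. The initial data are arbitrary.

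(b) *Its stable memories are local:* The limit splits into disconnected "cell assemblies." A stable assembly has at most $2d$ cells if each cell makes at most $d$ synapses. If all path weights are 0 or 1 and every cell has a loop, each stable assembly is a copy of the machine of reference 1.

(c) *A longer lag can prevent settling:* Three reciprocally connected cells can reverberate forever.

(d) *Capacity equals nullity:* For any anatomy and any lag, the strictly positive patterns on which an isolated machine can settle form a manifold, if there are any. Its dimension is the nullity of the connection matrix, and is at most $(1-1/d)n$.

(e) *Two synapses per cell suffice:* Certain nonreciprocal anatomies attain this bound for every lag. One of them learns and retains every strictly positive picture of $m$ pixels with $2m-2$ cells, each making two synapses.

The main result is (a). Grossberg's general learning theorems [2, 3] concern a set of cells each of which samples the whole of a second set. He also showed that deleting the loops can destroy memory: the complete graph on three cells without loops forgets its past when the lag is zero and the initial synapses are symmetric [4]. For larger graphs of this kind he studied the linearized equations [5]. To our knowledge, no global limit theorem has been available for these equations on a general symmetric graph, even without lag. The Cohen–Grossberg theorem [6] concerns fixed synapses. The energy function of Dong and Hopfield [7] allows learning, but uses symmetric, unnormalized synapses and no lag. Contraction methods [8] give conditions under which the initial state is forgotten. In the present problem the lag makes the synapses asymmetric, the equations become singular where cells fall silent, and the equilibria form continua.

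Several ideas are borrowed. Our entropy function has the form of the free energy of the EM algorithm [9]. Losert and Akin [10] used linear combinations of logarithms to prove convergence in selection equations. The eigenvalue criterion and the multipartite graphs of section 4 have counterparts in population genetics [11] and in reinforced random walks [12].

(2) *The Machine.*—Let $A=(a_{jk})$ be a nonnegative irreducible $n\times n$ matrix. The pair $(j,k)$ is an *edge*, or synapse, if $a_{jk}>0$. The machine is the system

$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_j x_j(t-\tau)y_{jk}(t)+I_k(t),\tag{1}$$

$$y_{jk}(t)=a_{jk}z_{jk}(t)\Big[\sum_m a_{jm}z_{jm}(t)\Big]^{-1},\tag{2}$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau)x_k(t).\tag{3}$$

Here $x_k$ is the activity of cell $k$, $z_{jk}$ is a Hebbian trace, and $y_{jk}$ is the fraction of the output of $j$ that reaches $k$. Reference 1 treats $a_{jk}\equiv1$. We call the machine *reciprocal* if $A$ is symmetric.

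Throughout, $u>2(\alpha-\beta)>0$, $\beta>0$, $\tau\ge0$, and the inputs $I_k$ are nonnegative. The initial activities are continuous, nonnegative, and not all identically zero, and $z_{jk}(0)>0$ on edges. By irreducibility, all $x_k$ are eventually positive. The pattern of activity is $X_k=x_k/\sum_mx_m$.

The machine is *isolated* if the inputs vanish after some time $w$. The overall decay can then be removed. Let $\gamma\in[\beta-\alpha,0)$ be the real root of $\alpha+\gamma=\beta e^{-\gamma\tau}$, and put

$$b=\alpha+\gamma>0,\qquad \sigma=u+2\gamma>0,$$

$$p_k=e^{-\gamma t}x_k,\qquad W_{jk}=(\sigma/b)e^{-2\gamma t}a_{jk}z_{jk}.$$

A hat denotes evaluation at time $t-\tau$. For $t>w$,

$$\dot p_k=b\Big(\sum_j\hat p_jy_{jk}-p_k\Big),\qquad \dot W_{jk}=\sigma(a_{jk}\hat p_jp_k-W_{jk}),\qquad y_{jk}=\frac{W_{jk}}{r_j},\tag{4}$$

where $r_j=\sum_kW_{jk}$. The total $M=\sum_kp_k$ obeys $\dot M=b(\hat M-M)$. It therefore stays between its extreme values on any earlier interval of length $\tau$ on which the inputs have ended. Thus $p$ and $W$ are bounded, and $M$ is eventually bounded away from zero. We shall also use

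$$\dot y_{jk}=\frac{\sigma\hat p_j(Ap)_j}{r_j}\Big[\frac{a_{jk}p_k}{(Ap)_j}-y_{jk}\Big].\tag{5}$$

(3) *Global Limits.*—The following theorem is proved in sections 6 and 7.

THEOREM 1. *There is an absolute constant $c_0\in(0,1)$ with the following property. Let the machine be reciprocal and isolated, and let*

$$\tau\le c_0\,\sigma(b+\sigma)^{-2}.\tag{6}$$

*Then for arbitrary initial data the limits $Q_k=\lim_{t\to\infty}X_k(t)$ exist. Moreover:*

(i) *If $Q_j>0$, then $(AQ)_j>0$. If $(j,k)$ is an edge and $Q_jQ_k>0$, then $(AQ)_j=(AQ)_k$.*

(ii) *The limits $P_{jk}=\lim_{t\to\infty}y_{jk}(t)$ exist whenever $(AQ)_j>0$. If $Q_j>0$, then $P_{jk}=a_{jk}Q_k/(AQ)_j$.*

(iii) *For every $k$, $\ \sum_{j:Q_j>0}a_{jk}Q_j/(AQ)_j\le1$.*

Condition (6) holds, in particular, if $\tau\le c_0[u-2(\alpha-\beta)](\alpha+u)^{-2}$. No symmetry is required of the $z_{jk}$. Statement (iii) says that a cell cannot die out if its surviving neighbors would make it grow.

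COROLLARY 1. *Under (6), the isolated complete graph without loops ($a_{jk}=1$ for $j\ne k$, $a_{jj}=0$) forgets everything, for every $n\ge2$. That is, $Q_k=1/n$ and $P_{jk}=1/(n-1)$ for $j\ne k$.*

*Proof:* Since $(AQ)_j=1-Q_j$, (i) makes $Q$ uniform on some $m\ge2$ cells. At any other cell the sum in (iii) would be $m/(m-1)>1$. ∎

(4) *Cell Assemblies.*—An *assembly* is a connected component of the subgraph on which $Q_k>0$. By (ii), no limiting synapse leads out of an assembly. By (i), each assembly is an equilibrium of (4) for the subnetwork that it spans. We call it *stable* if that equilibrium is stable in Liapunov's sense within this subnetwork.

We use four standard facts about smooth retarded equations [13]:

- A characteristic root with positive real part implies instability.
- A linear equation whose roots all have negative real parts is exponentially stable.
- A point on a manifold of equilibria is stable if the root 0 has multiplicity equal to the dimension of the manifold and all other roots have negative real parts. (The manifold is then a center manifold.)
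- If a simple conjugate pair of roots crosses the imaginary axis transversally, with no other root on the axis, there are nonconstant periodic solutions at parameter values arbitrarily near the crossing (Hopf's theorem).

In the next theorem, $A$ is the matrix of one assembly.

THEOREM 2. *Let $A$ be symmetric and irreducible, and let $Q$ be strictly positive with $(AQ)_j=h$ for all $j$. If the equilibrium $p=Q$, $W_{jk}=a_{jk}Q_jQ_k$ of (4) is stable, then $A$ has exactly one positive eigenvalue, counting multiplicity. The converse holds if $b\tau<1$. When $A$ has exactly one positive eigenvalue, any two nonadjacent cells have identical rows in $A$, and $n\le2d$ if each cell makes at most $d$ synapses.*

*Proof:* The stochastic matrix $P_{jk}=a_{jk}Q_k/h$ is similar to $h^{-1}(Q_j^{1/2}a_{jk}Q_k^{1/2})$. So its eigenvalues $\mu$ lie in $[-1,1]$ and have the same signs as those of $A$, and $\mu=1$ is simple. The relative perturbations $f_k$ of $p_k$ and $f_{jk}$ of $W_{jk}$ obey the linearized equations

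$$\dot f_k=b\Big[\sum_jP_{kj}\Big(\hat f_j+f_{jk}-\sum_mP_{jm}f_{jm}\Big)-f_k\Big],\qquad \dot f_{jk}=\sigma(\hat f_j+f_k-f_{jk}).$$

Eliminating the $f_{jk}$ shows that the characteristic determinant is a constant times a power of $\lambda+\sigma$ times $\prod_\mu\Delta_\mu(\lambda)$, where

$$\Delta_\mu(\lambda)=\frac\lambda b+1-\mu e^{-\lambda\tau}-\frac{(1-\mu^2)\sigma}{\lambda+\sigma}=\lambda\Gamma_\mu(\lambda)-\mu(1-\mu),$$

$$\Gamma_\mu(\lambda)=\frac1b+\frac{1-\mu^2}{\lambda+\sigma}+\mu\int_0^\tau e^{-\lambda t}dt.$$

If $0<\mu<1$, then $\Delta_\mu(0)<0$, so there is a positive root. This proves the first assertion.

If $b\tau<1$, then $\operatorname{Re}\Gamma_\mu>0$ on $\operatorname{Re}\lambda\ge0$. In that half-plane, $\Delta_\mu$ therefore has no root when $\mu<0$, and only the simple root 0 when $\mu=0$ or 1. The resulting multiplicity, $1+\dim\ker A$, is the dimension of the manifold of equilibria with $p\in\mathbb RQ+\ker A$. This proves the converse.

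Now let $A$ have one positive eigenvalue. The form $f^TAf$ is positive at $Q$, and so is negative semidefinite on the $A$-orthogonal complement of $Q$, which is the hyperplane $\sum f_k=0$. Suppose $j\ne k$ and $a_{jk}=0$. The difference of the $j$th and $k$th unit vectors lies in this hyperplane and gives the form the value $a_{jj}+a_{kk}\ge0$. It is therefore $A$-orthogonal to the hyperplane as well as to $Q$, and lies in $\ker A$. Hence rows $j$ and $k$ agree. Finally, fix an edge $(j,k)$. Every cell that is not adjacent to $j$ has the row of $j$, and so is adjacent to $k$. Thus $n\le2d$. ∎

COROLLARY 2. *If all $a_{jk}$ are 0 or 1 and $b\tau<1$, the stable assemblies are exactly the following:*

(a) *complete graphs with loops, carrying any positive pattern;*

(b) *complete multipartite graphs without loops, carrying equal total activity in each part.*

*Proof:* By Theorem 2, a cell with a loop is adjacent to every cell. Since $AQ$ is constant, the same is then true of all cells. If there are no loops, nonadjacency is an equivalence relation, and constancy of $AQ$ gives (b). Conversely, in both cases $f^TAf\le0$ when $\sum f_k=0$. ∎

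In other words, a sparse reciprocal network cannot stably bind a large picture into one memory. We do not prove that almost every solution selects stable assemblies.

Some bound on the lag is necessary in Theorem 1.

THEOREM 3. *For the isolated complete graph on three cells without loops, there are admissible $\alpha,\beta,u,\tau$ and positive solutions for which $X(t)$ is periodic and nonconstant.*

*Proof:* Take $b=\sigma=1$. Restrict (4) to solutions with $M\equiv1$ that are symmetric under exchange of cells 2 and 3. Then $p_1,W_{21},W_{23}$ form a closed system. Its characteristic roots at $p_1=1/3$, other than $-1$, solve $\Delta_{-1/2}=0$, that is,

$$\Phi(\lambda)e^{\lambda\tau}=-\tfrac12,\qquad \Phi(\lambda)=\lambda+1-\frac3{4(\lambda+1)}.$$

The function $|\Phi(i\nu)|^2=\nu^2+\frac52-\frac{39}{16(1+\nu^2)}$ increases from $1/16$ to $\infty$ on $\nu\ge0$, and so equals $1/4$ exactly once. For a suitable $\tau$ (about 9.2) there is therefore exactly one pair of imaginary roots $\pm i\nu$. At these roots

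$$\operatorname{Re}\frac{d\tau}{d\lambda}=\frac1\nu\frac d{d\nu}\log|\Phi(i\nu)|>0,$$

so they are simple and cross transversally. Hopf's theorem gives nonconstant periodic solutions. In them $p_1$ is nonconstant, since otherwise the periodic functions $W_{jk}$ would be constant too. To return to (1)–(3), take $\alpha=1-\gamma$, $\beta=e^{\gamma\tau}$, $u=1-2\gamma$, with $\gamma<0$ near zero. ∎

(5) *Capacity.*—We now drop reciprocity and allow any $\tau\ge0$. Let $\mathcal S(A)$ be the set of strictly positive patterns that occur as $\lim X(t)$ for some solution of the isolated machine.

THEOREM 4. *$\mathcal S(A)$ is either empty or an analytic manifold of dimension $n-\operatorname{rank}A$. If each cell makes at most $d$ synapses, this dimension is at most $(1-1/d)n$.*

*Proof:* If $X\to\theta>0$, then (5) gives $y_{jk}\to P_{jk}=a_{jk}\theta_k/(A\theta)_j$. Since $\dot X=b(\hat M/M)(\hat Xy-X)$, it follows that $\theta P=\theta$. Equivalently,

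$$G_k(\theta):=\sum_j\frac{a_{jk}\theta_j}{(A\theta)_j}=1\quad\text{for all }k.\tag{7}$$

Conversely, each solution of (7) gives an equilibrium of (4).

The vector $G(\theta)$ lies in the row space $\mathcal R$ of $A$. So if (7) has a solution, then $\mathbf 1\in\mathcal R$. Since $\sum\theta_kG_k=\sum\theta_k$ identically, (7) is equivalent to the vanishing of $G$ in $\mathcal R/\mathbb R\mathbf1$.

Let $Tf=A^T\big(\theta_jf_j/(A\theta)_j\big)_j$. The derivative of $G$ in the direction $(\theta_kf_k)$ is $T(I-P)f$. The map $T$ is onto $\mathcal R$, and $T\mathbf1=\mathbf1$ at a solution of (7). Since $P$ is irreducible, the range of $I-P$ is complementary to $\mathbb R\mathbf1$. The derivative is therefore onto $\mathcal R/\mathbb R\mathbf1$. By the implicit function theorem, the positive solutions of (7) form a manifold of dimension $n-\operatorname{rank}A+1$. This manifold is a cone, and the condition $\sum\theta_k=1$ removes one dimension.

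Finally, $A$ has no zero column, so the supports of a set of rows spanning $\mathcal R$ cover all $n$ columns. Hence $\operatorname{rank}A\ge n/d$. ∎

The complete graph has nullity $n-1$ with loops and 0 without them. Theorem 4 thus accounts for the contrast between references 1 and 4.

To attain the bound, let $H$ be a strongly connected directed graph, with loops and multiple arcs allowed. Call its vertices *junctions*. The *line machine* of $H$ has one cell for each arc. It has $a_{jk}=1$ if $j$ ends where $k$ begins, and $a_{jk}=0$ otherwise. A pattern $\theta$ is *balanced* if, at each junction $J$, its sums over the entering and the leaving arcs have a common value $\theta_J$. For such a pattern put $P_{jk}=\theta_k/\theta_J$ when $j$ enters $J$ and $k$ leaves it, and $P_{jk}=0$ otherwise. Then $\theta P=\theta$.

THEOREM 5. *Let a line machine receive inputs $I_k=\theta_kI(t)$, where $\theta$ is strictly positive and balanced, with sum 1. Let $I$ be nonnegative, continuous, and bounded, with $\int_0^te^{-\alpha(t-t')}I(t')dt'\ge\kappa>0$ for large $t$. Then for every $\tau\ge0$ and all initial data, $X\to\theta$ and $y\to P$. If the input is shut off at time $w$, the resulting solution satisfies*

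$$\lim_{w\to\infty}\ \sup_{t\ge w}\big(|X(t)-\theta|+|y(t)-P|\big)=0.$$

*Proof:* We first apply Grossberg's averaging argument [2, 3] at each junction $J$. Let $j$ run over the entering arcs and $k$ over the leaving arcs. Put $x_J=\sum_kx_k$, $\pi_k=x_k/x_J$, and $\pi_k^*=\theta_k/\theta_J$. Then

$$\dot\pi_k=\sum_j\frac{\beta\hat x_j}{x_J}(y_{jk}-\pi_k)+\frac{\theta_JI}{x_J}(\pi_k^*-\pi_k),\qquad \dot y_{jk}=\frac{\beta\hat x_jx_J}{\sum_mz_{jm}}(\pi_k-y_{jk}).$$

So the largest of the errors $|\pi_k-\pi_k^*|$ and $|y_{jk}-\pi_k^*|$, say $\mathcal E(t)$, never increases, with or without input.

While the input lasts, all $x_k$ and $z_{jk}$ eventually lie between positive constants. Since $I$ is bounded, there is also a $T$ with $\int_t^{t+T}I\ge\kappa/2$ for large $t$. Fix a large $t_0$ and a choice of sign. For $t\ge t_0$ the functions $f=\mathcal E(t_0)\pm(\pi_k-\pi_k^*)$ and $f_j=\mathcal E(t_0)\pm(y_{jk}-\pi_k^*)$ are nonnegative, and

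$$\dot f\ge-Cf+I\,\mathcal E(t_0)/C,\qquad \dot f_j\ge-Cf_j+f/C,$$

with $C$ independent of $t_0$. At time $t_0+T+1$ they are all at least a fixed positive fraction of $\mathcal E(t_0)$. Hence $\mathcal E\to0$ and $y\to P$.

The row vector $\zeta=x-\theta\sum_kx_k$ has sum zero and obeys

$$\dot\zeta=-\alpha\zeta+\beta\hat\zeta P+\beta\hat x(y-P).$$

Since $\alpha>\beta$, we get $\zeta\to0$, and so $X\to\theta$.

Now shut off the input at time $w$, and multiply $x$ and $\zeta$ by $e^{-\gamma(t-w)}$. The total activity then stays between positive constants independent of $w$. The equation for $\zeta$ becomes $\dot\zeta=b(\hat\zeta P-\zeta)+O(\mathcal E(w))$. On vectors of sum zero, the eigenvalues of $P$ satisfy $|\mu|\le1$ and $\mu\ne1$. So $\lambda/b+1=\mu e^{-\lambda\tau}$ has no root with $\operatorname{Re}\lambda\ge0$, and the homogeneous equation is exponentially stable. By variation of constants,

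$$\sup_{t\ge w}|\zeta|\le C\Big(\sup_{[w-\tau,w]}|\zeta|+\mathcal E(w)\Big)\to0.\qquad∎$$

If $d$ arcs leave each junction, the positive balanced patterns have dimension $n-n/d$, which is the bound of Theorem 4. A single junction gives the machine of reference 1.

For (e), place $m-1$ junctions in a row. Join consecutive junctions by two opposite arcs, and attach a loop at each end. Assign one pixel to each loop and one to each pair of opposite arcs, both arcs receiving that pixel's light. Every picture is then balanced, and each of the $2m-2$ cells makes two synapses. The machine stores only ratios of neighboring pixels, much as in the retinex theory [14], and its activity reassembles the picture from them. Strict positivity matters here, since a perfectly black pixel can break the chain.

(6) *Proof of Theorem 1: Dissipation.*—Move the origin of time so that (4) holds and $p>0$ for $t\ge-\tau$. Put $\varepsilon=(b+\sigma)\tau\le c_0$, where $c_0$ is small. In this section $C$ denotes absolute constants. Sums over pairs run over edges.

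We compare $W$ with a symmetric trace $S$, formed without the lag. Put

$$E_{jk}=a_{jk}p_jp_k,\qquad \dot S_{jk}=\sigma(E_{jk}-S_{jk}),$$

where $S(0)$ is symmetric and $S(0)\ge W(0)$. Define

$$s_j=\sum_kS_{jk},\qquad e_j=\sum_kE_{jk},\qquad v_j=\frac{\dot p_j}{bp_j}\ge-1,\qquad F_{jk}=\hat p_jy_{jk},\qquad R_{jk}=\frac{F_{jk}s_k}{S_{jk}p_k}.$$

Then $\dot s_j=\sigma(e_j-s_j)$, $\dot e_j\ge-2be_j$, and $\sum_jS_{jk}R_{jk}=s_k(1+v_k)$. The errors due to the lag are

$$\xi_j=1-\hat p_j/p_j,\qquad \omega_{jk}=1-W_{jk}/S_{jk},\qquad \omega_j=1-r_j/s_j.$$

Since $\hat p\le e^{b\tau}p$, and hence $W\le e^{b\tau}S$, they all lie in $[-2\varepsilon,1)$.

The dissipation is $D=D_S+D_R$, where

$$D_S=\sum(E_{jk}-S_{jk})\log\frac{E_{jk}}{S_{jk}},\qquad D_R=\sum S_{jk}\big(\sqrt{R_{jk}}-1\big)^2.$$

Put $\chi_j=|\sqrt{1+v_j}-1|$, so that $|v_j|\le2\chi_j+\chi_j^2$. The log-sum inequality and Jensen's inequality give

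$$\sum_j\delta_j\le D,\qquad\text{where}\quad\delta_j=(e_j-s_j)\log(e_j/s_j)+s_j\chi_j^2.\tag{8}$$

Finally put

$$V=\sum S_{jk}\omega_{jk}^2,\qquad \Theta=\sum_j\Theta_j,\qquad \Theta_j=(s_j+e_j)\xi_j^2+\Big(s_j\xi_j-b\int_{t-\tau}^ts_jv_j\Big)^+.$$

LEMMA 1. *$\int_\tau^T\Theta\le C\varepsilon\int_0^TD+O(1)$ as $T\to\infty$.*

*Proof:* We may assume $\tau>0$. Fix $j$ and drop the subscript. A bar denotes the mean over the window $[t-\tau,t]$. For $t'$ in this window, $e(t')\le2e(t)$ and $s(t')\le2s(t)$.

Let $\psi=(e-2s)^+$. Where $e>2s$ we have $\delta\ge e/3$, so $\dot\psi\ge-6(b+\sigma)\delta$ almost everywhere. Hence

$$\Psi:=\psi-\hat\psi+6\varepsilon\bar\delta\ge0,\qquad \int_\tau^T\Psi\le\tau\sup\psi+6\varepsilon\int_0^T\delta.$$

By (8), it suffices to show that $\Theta_j\le4\Psi+C\varepsilon(\delta+\bar\delta)$ at each time $t\ge\tau$.

*Case 1: $e(t)<4s(t)$.* On the window, $s(t)-s(t')\le8\varepsilon s(t)$. So $s(t')\ge s(t)/2$ and $e(t')\le16s(t')$. The logarithmic mean of two numbers is at most the larger, so $(e-s)^2\le16s\delta$ on the window. Therefore

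$$m:=\overline{\chi^2}\le\frac{2\bar\delta}{s(t)},\qquad \max_{t'}|s(t)-s(t')|\le\min\Big\{s(t),\,C\varepsilon\sqrt{s(t)\bar\delta}\Big\}.$$

Let $\ell=b\int_{t-\tau}^tv$. Then $\xi=1-e^{-\ell}$, $\ell\ge-\varepsilon$, and $|\ell|\le\varepsilon(2\sqrt m+m)$. Using $|\xi|\le\min(1,2|\ell|)$, and treating $m\le1$ and $m>1$ separately, we get $\xi^2\le C\varepsilon m$. Thus $(s+e)\xi^2\le C\varepsilon\bar\delta$. Since $\xi\le\ell$, we also have

$$s\xi-b\int_{t-\tau}^tsv\le b\int_{t-\tau}^t[s(t)-s(t')]v(t')\,dt'\le\varepsilon(2\sqrt m+m)\max_{t'}|s(t)-s(t')|\le C\varepsilon\bar\delta.$$

*Case 2: $e(t)\ge4s(t)$.* Now $\delta\ge e$. Since $v\ge-1$, we have $\Theta_j\le2e|\xi|+2\varepsilon s$. Also

$$\hat e=\hat p_j(A\hat p)_j\le e^{b\tau}(1-\xi)e,\qquad s-\hat s\le2\varepsilon e.$$

Hence

$$\psi-\hat\psi=\min\{e-2s,\ (e-\hat e)-2(s-\hat s)\}\ge\min\{e/2,\ e\xi-8\varepsilon e\}\ge\tfrac12e|\xi|-C\varepsilon e.$$

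The last step uses $-2\varepsilon\le\xi<1$. So $\Theta_j\le4\Psi+C\varepsilon\delta$. ∎

LEMMA 2. *If $c_0$ is small enough, $\mathcal D:=D+\Theta+V$ is integrable on $[\tau,\infty)$.*

*Proof:* Let $L=\sum[S_{jk}\log(S_{jk}/E_{jk})-S_{jk}]$. Since $L\ge-\sum E_{jk}$, it is bounded below. By the symmetry of $S$,

$$\dot L=-\sigma D_S-2bN,\qquad N=\sum_ks_kv_k=\sum S_{jk}(R_{jk}-1).\tag{9}$$

Put $\rho_{jk}=(1-\xi_j)(1-\omega_{jk})/(1-\omega_j)$, so that $R_{jk}R_{kj}=\rho_{jk}\rho_{kj}$. Write $R-1=(\sqrt R-1)^2+2(\sqrt R-1)$ and pair $(j,k)$ with $(k,j)$. The inequality of the means gives

$$N\ge D_R+2\sum S_{jk}\big[(\rho_{jk}\rho_{kj})^{1/4}-1\big].$$

Now $\rho_{jk}\ge(1-\xi_j)(1-\omega_{jk})(1+\omega_j)$. For six numbers $t_i\in[-1,1]$, Taylor's theorem gives $\prod(1+t_i)^{1/4}\ge1+\frac14\sum t_i-C\sum t_i^2$. The terms linear in $\omega$ cancel, because $\sum_kS_{jk}\omega_{jk}=s_j\omega_j$. The same identity gives $\sum s_j\omega_j^2\le V$. Thus

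$$N\ge D_R-\sum s_j\xi_j-C\Big(\sum s_j\xi_j^2+V\Big).$$

Consequently, for an absolute constant $C_1$,

$$N+b\int_{t-\tau}^tN\ge D_R-C_1(\Theta+V).\tag{10}$$

Direct differentiation gives

$$\dot V=\sigma\sum\big(2E_{jk}\xi_j\omega_{jk}-E_{jk}\omega_{jk}^2-S_{jk}\omega_{jk}^2\big)\le\sigma(\Theta-V).\tag{11}$$

The functional $\mathcal L=L+b\int_{t-\tau}^tL+(2bC_1/\sigma)V$ is bounded below. By (9)–(11),

$$\dot{\mathcal L}\le-\sigma D_S-2bD_R+4bC_1\Theta.$$

Integrating and applying Lemma 1, we obtain

$$[\min(\sigma,2b)-Cb\varepsilon]\int_0^TD\le O(1).$$

By (6), $b\varepsilon\le c_0\min(b,\sigma)$, so the bracket is positive for small $c_0$. Hence $D$ is integrable. So is $\Theta$, by Lemma 1, and so is $V$, by (11). ∎

(7) *Proof of Theorem 1: Convergence.*—Lemma 2 still allows a slow drift along a continuum of equilibria. We exclude this by showing that any such drift would change an almost conserved quantity.

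Constants may now depend on $A$ and on the solution. For nonnegative functions, write $f\approx f'$ if $(\sqrt f-\sqrt{f'})^2\le C\mathcal D$. This relation is transitive, and is preserved by sums and by multiplication by a bounded nonnegative function. It has the following consequence:

$(*)$ *If $f\approx f'$, then $f+f'\le C\mathcal D$ at all times when $f/f'$ lies outside a fixed neighborhood of 1.*

Put $E^\tau_{jk}=a_{jk}\hat p_jp_k$ and $c_k=\sum_jW_{jk}$. The definition of $\mathcal D$ gives

$$E^\tau_{jk}\approx E_{jk}\approx S_{jk}\approx W_{jk},\qquad S_{jk}R_{jk}\approx S_{jk}.$$

Summing, we get $c_k\approx s_k\approx e_k$ and $r_j\approx\hat p_j(Ap)_j$. The differences $E-S$ and $W-S$ are square integrable and have bounded derivatives, so they tend to zero.

*Step 1: Limit points.* Let $n_j$ be the sum of $p_k$ over the neighbors $k$ of $j$, including $j$ itself if it has a loop. Then $\dot n_j\ge b(\hat p_j-n_j)$, which gives $p_j(t-\tau-1)\le Cn_j(t)$. Reciprocity gives $\dot p_j\le b\hat n_j$. Integrate this over $[t-\tau-1,t]$ and use $\dot n_j\ge-bn_j$. For large $t$ the result is

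$$p_j\le C(Ap)_j.\tag{12}$$

Fix $\epsilon'>0$. At large times when $p_j\ge\epsilon'$, (12) bounds $e_j$ below, and hence also $s_j$. Then (8) gives $|\dot p_j|\le C_{\epsilon'}(\sqrt{\mathcal D}+\mathcal D)$. So the oscillation of $p$ over $[t-\tau,t+1]$ tends to zero.

Let $\Omega$ be the set of limit points of $p(t)$, and suppose $p(t_i)\to q$ with $t_i\to\infty$. Call $j$ *live* if $q_j>0$. By (12), $(Aq)_j>0$ for live $j$. If $j$ and $k$ are live and adjacent, then $S_{jk}\to a_{jk}q_jq_k>0$ and $R_{jk}\to(Aq)_k/(Aq)_j$, uniformly on $[t_i,t_i+1]$. Since $D_R$ is integrable, $(Aq)_j=(Aq)_k$. Thus every point of $\Omega$ satisfies (i).

*Step 2: Choice of a limit point.* Choose $q\in\Omega$ to maximize the number of live cells plus the number of pairs with $(Aq)_j\ne(Aq)_k$. Put $g=Aq$, and call the level sets of $g$ *levels*.

Take a closed ball $B$ about $q$ so small that, throughout $B$:

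- $p_k\ge q_k/2$ for live $k$;
- $(Ap)_j\ge g_j/2$ whenever $g_j>0$;
- $|(Ap)_j-(Ap)_k|\ge|g_j-g_k|/2$ for all $j,k$.

By maximality, every point of $\Omega\cap B$ has the same live cells and the same levels as $q$.

Suppose that $p(t)$ does not converge. After shrinking $B$, we can find intervals $[t_i,t_i']$, with $t_i\to\infty$, on which $p(t)\in B$, and such that

$$p(t_i)\to q,\qquad p(t_i')\to\tilde q\in\Omega\cap\partial B.$$

The estimates in Steps 3 and 4 are made on these intervals, for large $i$. Call a function *negligible* if its integrals over them tend to zero. In particular, $\mathcal D$ is negligible.

*Step 3: Each level keeps its total activity.* We have the identity

$$R_{jk}=\frac{W_{jk}}{S_{jk}}\cdot\frac{\hat p_j(Ap)_j}{r_j}\cdot\frac{s_k}{e_k}\cdot\frac{(Ap)_k}{(Ap)_j}.$$

If $g_j\ne g_k$, the last factor stays away from 1. So $R_{jk}$ or one of the first three factors lies outside a fixed neighborhood of 1. Apply $(*)$, noting that $S_{jk}\le s_k$ and $W_{jk}\le r_j$. In each case we obtain

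$$S_{jk}+W_{jk}+E^\tau_{jk}\le C\mathcal D\qquad\text{if }g_j\ne g_k.\tag{13}$$

Let $K=4/\min\{g_j:g_j>0\}$ and $\varphi_j=\min(\hat p_j/r_j,K)$. If $g_j>0$ and $\hat p_j/r_j>K$, then $\hat p_j(Ap)_j\ge2r_j$. By $(*)$, it follows that $F_{jk}\le\hat p_j\le C\mathcal D$. Hence

$$F_{jk}=\varphi_jW_{jk}+O(\mathcal D)\qquad\text{if }g_j>0.\tag{14}$$

For a level $\Lambda$, equation (4) gives

$$\frac d{dt}\sum_{j\in\Lambda}\Big(p_j+b\int_{t-\tau}^tp_j\Big)=b\sum_{j\notin\Lambda,\,k\in\Lambda}(F_{jk}-F_{kj}).\tag{15}$$

By Step 1, the integral of the left side over $[t_i,t_i']$ tends to $(1+b\tau)\sum_\Lambda(\tilde q_j-q_j)$.

By (13) and (14), every flux from a level with $g>0$ to another level is negligible. The level $g=0$, if present, has no live cells. So (15) shows that the fluxes out of it, being nonnegative, are negligible as well. Therefore $\sum_\Lambda\tilde q_j=\sum_\Lambda q_j$ for every level.

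Adjacent live cells lie in the same level. The symmetry of $A$ therefore gives

$$\sum_\Lambda\tilde q_j(Aq)_j=\sum_\Lambda q_j(A\tilde q)_j.$$

Both $Aq$ and $A\tilde q$ are constant on $\Lambda$, so they agree on $\Lambda$ if it contains a live cell.

Put $\eta=\tilde q-q$. This vector is nonzero, is supported on the live cells, and has sum zero. If $(A\eta)_j\ne0$, then $j$ is adjacent to a live cell $k$, while the level of $j$ contains no live cell. In that case (13) gives $\hat p_j\le C\mathcal D$. So for all $j$,

$$\hat p_j(A\eta)_j=O(\mathcal D).\tag{16}$$

*Step 4: An almost conserved quantity.* Let $k$ be live. Then $p_k$, $s_k$, and $c_k$ are bounded away from zero, and every neighbor $j$ of $k$ has $g_j>0$. Put $h_k=p_k/c_k$. From (4) and (14),

$$p_k\Big[1+\frac{\dot p_k}{bp_k}+\frac{\dot c_k}{\sigma c_k}\Big]=\sum_j\varphi_jE^\tau_{jk}+\sum_j(\varphi_j-h_k)(W_{jk}-E^\tau_{jk})+O(\mathcal D).\tag{17}$$

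The second sum is also $O(\mathcal D)$. Indeed,

$$\varphi_jW_{jk}\approx F_{jk}=\frac{p_k}{s_k}S_{jk}R_{jk}\approx\frac{p_k}{s_k}W_{jk}\approx h_kW_{jk}.$$

Since $\varphi_j$ and $h_k$ are bounded, this gives $\sqrt{W_{jk}}\,|\varphi_j-h_k|\le C\sqrt{\mathcal D}$. On the other hand, $|W_{jk}-E^\tau_{jk}|\le C(\sqrt{W_{jk}\mathcal D}+\mathcal D)$. The product is $O(\mathcal D)$, as claimed.

Multiply (17) by $\eta_k/p_k$ and sum over the live cells. By (16) and $\sum\eta_k=0$,

$$\frac d{dt}\sum_k\eta_k\Big(\frac{\log p_k}b+\frac{\log c_k}\sigma\Big)=\sum_j\varphi_j\hat p_j(A\eta)_j+O(\mathcal D)=O(\mathcal D).$$

At the two ends of $[t_i,t_i']$, $c_k$ tends to $q_kg_k$ and to $\tilde q_kg_k$, respectively. Integrating and letting $i\to\infty$, we find

$$\Big(\frac1b+\frac1\sigma\Big)\sum_{k\text{ live}}(\tilde q_k-q_k)(\log\tilde q_k-\log q_k)=0.$$

This forces $\tilde q=q$, a contradiction. Hence $p(t)\to q\ne0$, and $X(t)\to Q=q/\sum q_k$.

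*Step 5: The remaining assertions.* Statement (i) was proved in Step 1.

Since $W_{jk}\to a_{jk}q_jq_k$, statement (ii) holds for live $j$. For any other $j$ with $g_j>0$, consider the rate preceding the bracket in (5). If it is integrable, then so is $\dot y_{jk}$. If not, $y_{jk}$ tends to $a_{jk}q_k/g_j$. In both cases the limit exists.

For live $k$, the sum in (iii) equals 1 by (i). Suppose that $q_k=0$ and that the sum has a value $G>1$. Choose $\vartheta\in(0,1)$ with $\vartheta^2G>1$. For live $j$ and large $t$, we have $\hat p_j/r_j\ge\vartheta/g_j$ and $\hat p_j\ge\vartheta q_j$. So (4) gives

$$\frac d{dt}\Big(\frac{p_k}b+\frac\vartheta\sigma\sum_{j\text{ live}}\frac{W_{jk}}{g_j}\Big)\ge(\vartheta^2G-1)p_k>0.$$

The function in parentheses is positive and tends to zero, so this is impossible. The proof of Theorem 1 is complete. ∎

---

[1] Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, 59, 368 (1968).

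[2] Grossberg, S., "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Stat. Phys.*, 1, 319 (1969).

[3] Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

[4] Grossberg, S., "On the global limits and oscillations of a system of nonlinear differential equations describing a flow on a probabilistic network," *J. Differential Equations*, 5, 531 (1969).

[5] Grossberg, S., "On the variational systems of some nonlinear difference-differential equations," *J. Differential Equations*, 6, 544 (1969).

[6] Cohen, M. A., and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Syst. Man Cybern.*, 13, 815 (1983).

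[7] Dong, D. W., and J. J. Hopfield, "Dynamic properties of neural networks with adapting synapses," *Network*, 3, 267 (1992).

[8] Centorrino, V., F. Bullo, and G. Russo, "Modeling and contractivity of neural-synaptic networks with Hebbian learning," arXiv:2204.05382.

[9] Neal, R. M., and G. E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, ed. M. I. Jordan (Dordrecht: Kluwer, 1998).

[10] Losert, V., and E. Akin, "Dynamics of games and genes: discrete versus continuous time," *J. Math. Biol.*, 17, 241 (1983).

[11] Kingman, J. F. C., "A mathematical problem in population genetics," *Proc. Cambridge Philos. Soc.*, 57, 574 (1961).

[12] Benaïm, M., and P. Tarrès, "Dynamics of vertex-reinforced random walks," *Ann. Probab.*, 39, 2178 (2011).

[13] Hale, J. K., and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (New York: Springer, 1993).

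[14] Land, E. H., and J. J. McCann, "Lightness and retinex theory," *J. Opt. Soc. Am.*, 61, 1 (1971).
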